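# A plane-curve proof for the elliptic constant of the quadratic–Huber bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Bell's theorem on the lower bound for gradient descent that comes from scalar quadratics and Huber functions. The theorem states that the minimum $E_N$ of this bound over nonnegative $N$-step schedules satisfies $N^2E_N\to C=0.30419477598\ldots$ and $E_N\ge C/((N+1/2)^2+4C/3)$, where $C$ is defined by complete elliptic integrals. The linear and cubic Taylor coefficients of a real sine polynomial bounded by one are line integrals along a plane polygon whose length is at most the degree. This reduces the asymptotic problem to an isoperimetric problem of Euler, which the Cauchy–Schwarz inequality settles. The proof also gives $E_N=C/N^2+O(N^{-3})$.

## 1 The quadratic–Huber bound and its constant

Given steps $h_1,\dots,h_N\ge0$, define

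$$
\mathcal B_N(h)=\max\left\{\frac12\max_{0\le\lambda\le1}\lambda\prod_{j=1}^N(1-h_j\lambda)^2,\ \frac1{2\bigl(1+2\sum_{j}h_j\bigr)}\right\},\qquad E_N=\inf_{h\in[0,\infty)^N}\mathcal B_N(h).\tag{1}
$$

Both entries of the maximum are values $f(x_N)$ for the iteration $x_j=x_{j-1}-h_jf'(x_{j-1})$ with $x_0=1$. One comes from the least favorable convex quadratic of curvature at most one, and the other from the Huber function with threshold $1/(1+2\sum_jh_j)$. Only the formula (1) is needed below.

For constant steps, these tests go back to Drori and Teboulle [2, Theorem 3.2]. Bell [1] determined the asymptotic behavior of $E_N$ in terms of the following functions of $q\in[0,1)$:

$$
K(q)=\int_0^{\pi/2}\frac{dt}{\sqrt{1-q^2\sin^2t}},\qquad E(q)=\int_0^{\pi/2}\sqrt{1-q^2\sin^2t}\,dt,\qquad v(q)=2E(q)-K(q).\tag{2}
$$

**Theorem 1.1** (Bell [1, Theorem 1.1]). *There is exactly one $q_0\in(0,1)$ with $v(q_0)=0$, and exactly one zero $q_*\in(0,q_0)$ of*

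$$
H(q)=\frac{K(q)}{v(q)}-1+2q^2-v(q)^2.\tag{3}
$$

*Let $U=K(q_*)/v(q_*)$ and $C=U^2/8$. Then*

$$
\lim_{N\to\infty}N^2E_N=C,\qquad E_N\ge\frac{C}{(N+1/2)^2+4C/3}\quad(N\ge1),\tag{4}
$$

*and*

$$
0.58413072912712<q_*<0.58413072912713,\qquad 0.304194775980<C<0.304194775981.\tag{5}
$$

Bell's proof is the only earlier one known to us. It describes the finite optimizers by alternation and proves that the limit exists by Chebyshev composition. It then extracts an entire function by Montel's theorem, derives its differential equation, and identifies $C$ from two phase conditions and Legendre's relation.

We replace these steps with a geometric description of $U$. It is the least length of a plane curve that starts at the origin, ends on the line $x=1$, and satisfies $\int(x^2+y^2)\,dx\ge1$. A schedule produces a polygon, and comparing its length with this minimum gives the finite bound in (4). Polygons close to the shortest curve produce schedules, which give the limit. Beyond calculus and the factorization of polynomials, the proof of (4) uses only the Fejér–Riesz lemma. The separate results of [1] on uniqueness and convergence of the optimizers are neither used nor reproved.

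Section 2 relates polynomials to polygons, and Section 3 finds $q_*$ and the shortest curve. Section 4 deduces (4), with the error estimate $E_N=C/N^2+O(N^{-3})$. Section 5 checks (5).

## 2 Sine polynomials and polygons

Shinnar, Eleff, Subramanian and Leigh [8] realize sphere-valued trigonometric polynomials by sequences of rotations. Low, Yoder and Chuang [6] complete bounded polynomials to unitary ones and factor them into rotations; see also Haah [5, Theorem 2 and Lemma 4]. Lemmas 2.1 and 2.2 are forms of these known steps. Zeng, Deng, Russo and Barnes [10] interpret the perturbation coefficients of a driven qubit as integrals along a plane curve, and Proposition 2.3 is a discrete version of that idea.

A *loop* is a map $F=(w,z):\mathbb R\to\mathbb R^2\times\mathbb R$ whose three coordinates are real trigonometric polynomials in $\theta$, with

$$
w\text{ odd},\qquad z\text{ even},\qquad z(0)=1,\qquad |w|^2+z^2=1.
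$$

Its degree is the largest degree of a coordinate. The only loop of degree zero is $F_0=(0,0,1)$.

**Lemma 2.1** (Completion). *The first coordinates of the loops of degree at most $n$ are exactly the real sine polynomials $g$ of degree at most $n$ with $|g|\le1$ on $\mathbb R$.*

*Proof.* A first coordinate clearly has these properties. For the converse we use the Fejér–Riesz lemma [9, §1.2]: a nonnegative cosine polynomial of degree at most $m$ equals $|Q(e^{i\theta})|^2$ for some polynomial $Q$ with real coefficients and degree at most $m$.

Apply it to $1-g^2$ with $m=2n$. Since $g(0)=0$, we can choose the sign of $Q$ so that $Q(1)=1$. Then $w_1=g$ and $z+iw_2=e^{-in\theta}Q(e^{i\theta})$ define a loop of degree at most $n$. $\square$

Let $\tau,\tau^\perp$ be an orthonormal basis of $\mathbb R^2$. A loop $F$ is determined by

$$
u=z+i\langle w,\tau\rangle,\qquad s=\langle w,\tau^\perp\rangle.
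$$

Define $R_\tau F$ by replacing $(u,s)$ with $(e^{i\theta}u,s)$. This is the rotation of a unit sphere that rolls a distance $\theta$ in the direction $\tau$. In the original coordinates,

$$
R_\tau F=\Bigl(w+\bigl[z\sin\theta+\langle w,\tau\rangle(\cos\theta-1)\bigr]\tau,\ \ z\cos\theta-\langle w,\tau\rangle\sin\theta\Bigr).\tag{6}
$$

Thus $R_\tau$ maps loops to loops and raises the degree by at most one. Its inverse is $R_{-\tau}$.

**Lemma 2.2** (Factorization). *The loops of degree at most $n$ are exactly the maps $R_{\tau_m}\cdots R_{\tau_1}F_0$ with $0\le m\le n$ and unit vectors $\tau_j\in\mathbb R^2$.*

*Proof.* Each such map is a loop of degree at most $n$. For the converse, it suffices by induction to lower the degree of a loop $F$ of degree $d\ge1$ by applying some $R_\tau^{-1}$.

Choose $\tau$ so that the coefficient of $\sin d\theta$ in $w$ is a multiple of $\tau$. Then $s$ has degree at most $d-1$, so $u=\sum_ju_je^{ij\theta}$ has $u_d\ne0$ or $u_{-d}\ne0$. Changing the sign of $\tau$ conjugates $u$, so we may assume $u_d\ne0$.

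Let $k$ be the least index with $u_k\ne0$. The coefficient of $e^{i(d-k)\theta}$ in $|u|^2$ is $u_d\overline{u_k}\ne0$. But $|u|^2=1-s^2$ has degree at most $2d-2$, so $k\ge2-d$. All frequencies of $e^{-i\theta}u$ therefore lie in $[1-d,d-1]$, and $R_\tau^{-1}F$ has degree at most $d-1$. $\square$

A *curve* is a piecewise $C^1$ path $\gamma=(x,y)$ in the plane, defined on a compact interval and starting at the origin. Write $L(\gamma)$ for its length and set

$$
X(\gamma)=\int_\gamma dx,\qquad J(\gamma)=\int_\gamma(x^2+y^2)\,dx.
$$

Dilation by $\mu>0$ multiplies $L$ and $X$ by $\mu$, and $J$ by $\mu^3$. A *polygon* is a curve made of segments of length one, called its edges. It need not be closed or simple.

**Proposition 2.3.** *For $n\ge1$ and real numbers $X,J$, the following are equivalent.*

(a) *Some real sine polynomial $g$ of degree at most $n$ satisfies $|g|\le1$ on $\mathbb R$ and*

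$$
g(\theta)=X\theta-\tfrac12J\theta^3+O(\theta^5)\qquad(\theta\to0).\tag{7}
$$

(b) *Some polygon $\gamma$ with at most $n$ edges has $X(\gamma)=X$ and $J(\gamma)=J$.*

*Proof.* For a loop, write $w=\xi\theta-\frac12\eta\theta^3+O(\theta^5)$ with $\xi,\eta\in\mathbb R^2$. Near zero,

$$
z=\sqrt{1-|w|^2}=1-\tfrac12|\xi|^2\theta^2+O(\theta^4).
$$

The square bracket in (6) is therefore $\theta-\frac12\bigl(|\xi|^2+\langle\xi,\tau\rangle+\frac13\bigr)\theta^3+O(\theta^5)$. Hence $R_\tau$ acts on the two coefficients by

$$
\xi\mapsto\xi+\tau,\qquad \eta\mapsto\eta+\int_0^1|\xi+t\tau|^2\,\tau\,dt.
$$

Both coefficients vanish for $F_0$. Let $\gamma$ be the polygon with successive edge vectors $\tau_1,\dots,\tau_m$. By induction, the loop $R_{\tau_m}\cdots R_{\tau_1}F_0$ has

$$
\xi=\int_\gamma d\gamma,\qquad \eta=\int_\gamma|\gamma|^2\,d\gamma.
$$

Its first coordinate thus satisfies (7) with $X=X(\gamma)$ and $J=J(\gamma)$. Lemmas 2.1 and 2.2 now give both implications. $\square$

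## 3 The shortest curve

Integrating the term $x^2\,dx$ gives

$$
J(\gamma)=\tfrac13X(\gamma)^3+V(\gamma),\qquad V(\gamma)=\int_\gamma y^2\,dx.\tag{8}
$$

Here $\pi V$ is the signed volume enclosed by revolving the curve about the $x$-axis. Euler [3, Chapter V] found that maximizing this volume at fixed length leads to the elastic curves. We prove the inequality we need directly, by the classical method of comparison with a field of extremals. First we fix the modulus, using a shortened form of the monotonicity argument in [1, §5].

**Lemma 3.1.** *The zeros $q_0$ and $q_*$ in Theorem 1.1 exist and are unique. Both $K/v$ and $H$ increase strictly on $[0,q_0)$.*

*Proof.* By (2), $K$ and $E$ are continuous, $K$ increases strictly from $\pi/2$ to $\infty$, and $E$ decreases from $\pi/2$. So $v$ decreases strictly from $\pi/2$ to $-\infty$ and vanishes once. On $[0,q_0)$ it is positive, which makes $K/v$, $-v^2$ and hence $H$ strictly increasing. On that interval $H$ runs from $-\pi^2/4$ to $+\infty$. $\square$

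**Proposition 3.2.** *Every curve with $X>0$ and $J\ge X^3$ has $L\ge UX$. There is a smooth curve $\gamma_*$ with nonvanishing velocity for which $X>0$, $J=X^3$ and $L=UX$.*

*Proof.* Write $q=q_*$, $K=K(q)$, $v=v(q)>0$ and $b=1-2q^2$. The equation $H(q)=0$ says that

$$
U=K/v=b+v^2.\tag{9}
$$

For $|y|\le2q$ we have $-1<b+y^2/2\le1$, so we can define

$$
\alpha(y)=b+\tfrac12y^2,\qquad \beta(y)=\sqrt{1-\alpha(y)^2},\qquad I=\int_0^{2q}\beta(y)\,dy.
$$

Consider any curve with $\max|y|=2q$. Since $\beta$ is even and $|y|$ travels from $0$ to $2q$, we have $\int_\gamma\beta(y)\,|dy|\ge I$. Since $\alpha^2+\beta^2=1$, the Cauchy–Schwarz inequality gives

$$
L\ \ge\ \int_\gamma\bigl(\alpha(y)\,dx+\beta(y)\,|dy|\bigr)\ \ge\ bX+\tfrac12V+I.\tag{10}
$$

We evaluate $I$ using a curve that gives equality. For $0\le t\le\pi/2$, put $\Delta=\sqrt{1-q^2\cos^2t}$ and define $\gamma_*$ by

$$
x(0)=0,\qquad x'=2\Delta-1/\Delta,\qquad y=2q\sin t.
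$$

Along this curve $\alpha=2\Delta^2-1$ and $\beta=2q\Delta\cos t$, so its velocity is $(\alpha,\beta)/\Delta$. Also $y$ increases from $0$ to $2q$. Both inequalities in (10) are therefore equalities. By (2), with $t$ replaced by $\pi/2-t$,

$$
L(\gamma_*)=K,\qquad X(\gamma_*)=v.
$$

Differentiating $\beta=2q\Delta\cos t$ gives

$$
\frac{d\beta}{dt}=2q\sin t\,\frac{q^2\cos^2t-\Delta^2}{\Delta}=-yx',\qquad\text{so}\qquad d(y\beta)=\beta\,dy-y^2\,dx.
$$

The product $y\beta$ vanishes at both endpoints, and hence $V(\gamma_*)=I$. Equality in (10) now reads $K=bv+\frac32I$, while (9) gives $K=bv+v^3$. Thus

$$
V(\gamma_*)=I=\tfrac23v^3.
$$

By (8), $J(\gamma_*)=v^3$. This proves the assertions about $\gamma_*$.

Now take any curve with $X>0$ and $J\ge X^3$. By (8), $V\ge\frac23X^3>0$, so $y$ is not identically zero. The hypotheses and the conclusion are invariant under dilation, so we may assume $\max|y|=2q$. Then (10), the arithmetic–geometric mean inequality and (9) give

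$$
L\ \ge\ bX+\frac{X^3+v^3+v^3}{3}\ \ge\ (b+v^2)X=UX.\qquad\square
$$

For comparison, the quarter circle $(1-\cos t,\sin t)$, $0\le t\le\pi/2$, has $X=J=1$. It already gives $U\le\pi/2$, that is, $C\le\pi^2/32=0.3084\ldots$.

## 4 The finite bound and the limit

*Proof of the finite bound in (4).* Fix $h\in[0,\infty)^N$, and write $B=\mathcal B_N(h)>0$ and $S=\sum_jh_j$. Because $U^2=8C$, the required lower bound on $B$ is equivalent to

$$
\frac1{2B}-\frac23\le\frac{(2N+1)^2}{U^2}.\tag{11}
$$

We may assume that the left side is positive. Call it $X^2$, with $X>0$, and set

$$
g(\theta)=X\sin\theta\prod_{j=1}^N(1-h_j\sin^2\theta)=X\theta-X\bigl(S+\tfrac16\bigr)\theta^3+O(\theta^5).
$$

This is a real sine polynomial of degree at most $2N+1$, and it satisfies (7) with $J=X(2S+\frac13)$.

The quadratic term of (1) gives $g^2\le2BX^2\le1$. The Huber term gives $1+2S\ge1/(2B)$, which is $J\ge X^3$. By Proposition 2.3, some polygon of length at most $2N+1$ has these values of $X$ and $J$. Proposition 3.2 yields $UX\le2N+1$, which is (11). $\square$

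In the other direction, the polynomial obtained from a polygon may have nonreal or negative roots. The next lemma removes them at no cost. It is a variant of Fejér's device of moving zeros to decrease the modulus of a polynomial [4].

**Lemma 4.1** (Nonnegative steps). *Let $p$ be a real polynomial of degree at most $N$ with $p(0)=1$. There is $h\in[0,\infty)^N$ such that*

$$
\sum_{j=1}^Nh_j\ge-p'(0),\qquad \prod_{j=1}^N|1-h_j\lambda|\le|p(\lambda)|\quad(\lambda\ge0).
$$

*Proof.* Factor $p(\lambda)=\prod_{j=1}^N(1-\zeta_j\lambda)$ with $\zeta_j\in\mathbb C$, possibly zero, and take $h_j=\max\{\operatorname{Re}\zeta_j,0\}$. Then $\sum_jh_j\ge\sum_j\operatorname{Re}\zeta_j=-p'(0)$. For $\lambda\ge0$,

$$
|1-h_j\lambda|\le|1-\lambda\operatorname{Re}\zeta_j|\le|1-\zeta_j\lambda|.\qquad\square
$$

*Proof of the limit in (4).* Dilate $\gamma_*$ to length one and parametrize it by arc length. The result is a smooth curve $\sigma:[0,1]\to\mathbb R^2$ with $X(\sigma)=1/U$ and $J(\sigma)=1/U^3$.

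Let $\sigma_N$ be the curve with constant velocity $\sigma'(j/N)$ on $((j-1)/N,j/N)$ for $1\le j\le N$. Since $\sigma'$ is Lipschitz, both $\sigma_N'-\sigma'$ and $\sigma_N-\sigma$ are uniformly $O(1/N)$. Thus $N\sigma_N$ is a polygon with $N$ edges, for which

$$
X=\frac NU\bigl(1+O(N^{-1})\bigr),\qquad J=\frac{N^3}{U^3}\bigl(1+O(N^{-1})\bigr).\tag{12}
$$

Take $N$ large enough that both numbers are positive. Proposition 2.3 supplies a real sine polynomial $g$ of degree at most $N$ that satisfies $|g|\le1$ and (7).

The function $2\cos\theta\sin2k\theta=\sin(2k+1)\theta+\sin(2k-1)\theta$ is an odd polynomial of degree $2k+1$ in $\sin\theta$. There is consequently a real polynomial $p$ of degree at most $N$ with

$$
2X\sin\theta\;p(\sin^2\theta)=\cos\theta\;g(2\theta)=2X\theta-(4J+X)\theta^3+O(\theta^5).
$$

Comparing coefficients and using $|g|\le1$, we obtain

$$
p(0)=1,\qquad -p'(0)=\frac{2J}X+\frac13,\qquad \lambda p(\lambda)^2\le\frac1{4X^2}\quad(0\le\lambda\le1).
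$$

Insert the schedule from Lemma 4.1 into (1). With (12), this gives

$$
E_N\le\max\left\{\frac1{8X^2},\frac X{8J}\right\}=\frac{U^2}{8N^2}\bigl(1+O(N^{-1})\bigr).
$$

Together with the finite bound, it proves $E_N=C/N^2+O(N^{-3})$. $\square$

## 5 Numerical enclosure

We evaluate (2) by Gauss's arithmetic–geometric mean. Starting from $a_0=1$, $b_0=\sqrt{1-q^2}$ and $c_0=q$, let

$$
a_{j+1}=\frac{a_j+b_j}2,\qquad b_{j+1}=\sqrt{a_jb_j},\qquad c_{j+1}=\frac{a_j-b_j}2=\frac{c_j^2}{4a_{j+1}}.
$$

With $a_\infty=\lim_ja_j$, the classical formulas [7, equations 19.8.5 and 19.8.6] give

$$
K=\frac\pi{2a_\infty},\qquad \frac vK=1-\sum_{j\ge0}2^jc_j^2.\tag{13}
$$

The table records four steps at the endpoints in (5). Each entry is within $10^{-17}$ of the exact value.

| | $q_-=0.58413072912712$ | $q_+=0.58413072912713$ |
|---|---|---|
| $b_0$ | 0.81165959077030511 | 0.81165959077029791 |
| $b_1$ | 0.90092152309194229 | 0.90092152309193830 |
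| $b_2$ | 0.90337232574418289 | 0.90337232574417909 |
| $b_3$ | 0.90337399248982756 | 0.90337399248982377 |
| $a_4$ | 0.90337399249059636 | 0.90337399249059256 |
| $K$ | 1.73881065854488585 | 1.73881065854489316 |
| $v/K$ | 0.64103114525588603 | 0.64103114525587299 |
| $K/v$ | 1.55998660502029308 | 1.55998660502032482 |
| $1-2q^2$ | 0.31758258257883832 | 0.31758258257881496 |
| $v^2$ | 1.24240402244148013 | 1.24240402244144002 |

To bound the truncation error in (13), note that $c_4=a_4-b_3<10^{-12}$ in both columns. Also $a_{j+1}\ge b_0>3/4$, so $c_{j+1}<c_j^2/3$. Hence

$$
0<a_4-a_\infty=\sum_{j\ge5}c_j<10^{-24},\qquad \sum_{j\ge4}2^jc_j^2<10^{-22}.
$$

Since $v(q_+)>0$, both endpoints lie in $(0,q_0)$. Subtracting the last two rows from the row for $K/v$ gives

$$
H(q_-)<-2\cdot10^{-14},\qquad H(q_+)>6\cdot10^{-14}.
$$

By Lemma 3.1, $q_-<q_*<q_+$, and $U$ lies between the two values of $K/v$. Squaring these values and dividing by eight yields

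$$
0.30419477598034<C<0.30419477598036.
$$

This establishes (5) and completes the proof of Theorem 1.1. $\square$
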